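# Distribution-free failure probabilities for Gibbs posterior risk capital

Claude

*Autonomous unpublished manuscript*

**Abstract**

An insurer that takes its risk capital from a Gibbs posterior for value-at-risk (VaR) needs to know how often the next loss will exceed that capital. We give finite-sample bounds on this failure probability for a posterior draw. For $n$ exchangeable losses, level $q$, a flat prior and any fixed learning rate, it is at most $\{n(1-q)+1\}/(n+1)$. For independent and identically distributed losses, arbitrary data-driven tuning of the learning rate adds at most $\sqrt{2n(1-q)}/(n+1)$ to this bound, and this order cannot be improved. Our main result concerns conditional VaR with $d$ regression coefficients, including an intercept. Suppose that the data are exchangeable, the prior is log-concave and flat in the intercept, and the posterior is proper. Then, for every fixed learning rate, the failure probability is within $2d/(n+1)$ of $1-q$, and $2d$ cannot be replaced by any constant below $2d-1$. With $d+1$ in place of $d$, the bound also covers asymmetric Laplace Bayesian quantile regression with a flat coefficient prior and a learned scale.

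*Keywords and phrases:* Bayesian quantile regression; exchangeability; learning rate; leave-one-out; log-concavity; solvency.

## 1 Introduction

Solvency II asks an insurer to hold enough capital to cover its loss with probability 99.5%. Because capital is estimated from data, the actual probability of a shortfall can differ from the nominal 0.5%. Gerrard and Tsanakas (2011) call the actual value the *failure probability*, and they show how to control it in certain parametric families. To avoid a parametric model, Syring, Hong and Martin (2018) propose a Gibbs posterior for VaR. They prove its consistency and root-$n$ concentration, and they tune its learning rate by a bootstrap aimed at the coverage of credible intervals. This leaves a basic question. If capital is taken from that posterior, how often does the insurer fail, and how much can the answer be changed by the choice of learning rate, which is left to the insurer?

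Existing theory for these posteriors does not say. For Bayesian quantile regression (Yu and Moyeed 2001), there are results on consistency (Sriram et al. 2013) and on asymptotic corrections to credible intervals (Yang et al. 2016). Pourmohamad et al. (2026) show that tolerance limits from a calibrated Gibbs posterior are asymptotically valid under smoothness conditions. Such approximations are of doubtful use when only two or three exceedances of the VaR are expected in the whole sample.

Finite-sample results are available for *minimizers* of the check loss. Without covariates, these are the order statistic bounds of Wilks (1941) and of conformal prediction (Vovk et al. 2005; Hong and Martin 2021). With covariates, the closest work is Gibbs et al. (2025a), building on Jung et al. (2023). They refit a $d$-dimensional quantile regression with the test point included, and they obtain a coverage error of at most $d/(n+1)$ for continuous responses, or exact coverage after randomization. Bai et al. (2021) and Gibbs et al. (2025b) study the coverage bias of the unmodified minimizer. The $d/(n+1)$ bound rests on the fact that the fitted hyperplane passes through at most $d$ observations, much like the counting of support constraints in Calafiore and Campi (2005). A posterior has no such sparsity, since every observation moves it. Angelopoulos (2026) gives a general reduction of risk control to leave-one-out stability, but the bounds obtained there for multidimensional risk minimization depend on strong convexity constants.

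In this paper we show that the unmodified Gibbs posterior has a guarantee of order $d/(n+1)$, with no dependence on the fixed learning rate, the distribution of the data, or the accuracy of the linear model. The prior must be log-concave and flat in the intercept. The count of interpolated observations is replaced by two inequalities. Removing an observation changes its exceedance probability by at most twice a certain posterior covariance, and these covariances sum to at most the dimension. The factor two is necessary, as we show by an exchangeable example that attains $2d-1$ in the limit. Without covariates we obtain a sharper bound, and we also determine the order of the worst-case effect of tuning the learning rate on the data. To our knowledge, these are the first distribution-free bounds of order $1/n$ for the failure probability of these posteriors.

Section 2 reviews the Gibbs posterior and records two of its in-sample properties. Section 3 treats VaR without covariates, and Section 4 proves the main result for conditional VaR. Section 5 evaluates the bounds in examples, and Section 6 concludes. The constructions that establish sharpness are in Appendix A.

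## 2 Review of Gibbs posteriors

Fix $q\in(0,1)$ and put $p=1-q$. Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. The check loss is
$$\rho(u)=qu_++pu_-=u_+-pu .$$
The linking function of Syring et al. (2018) equals $\rho(x-\theta)-qx$. Given losses $X_1,\dots,X_n$, a learning rate $\omega>0$ and a possibly improper prior density $\pi$, their Gibbs posterior $\Pi_n$ therefore has density
$$\pi_n(\theta)\propto \exp\Big\{-\omega\sum_{i=1}^n\rho(X_i-\theta)\Big\}\,\pi(\theta). \tag{1}$$
See Bissiri et al. (2016) for the general construction.

We use the following standard facts.

- If the ratio $g/f$ of two densities on $\mathbb R$ is nondecreasing, then $g$ is stochastically larger than $f$.
- A log-concave density has finite moments, and nonconstant affine functions of a log-concave vector have log-concave densities (Prékopa 1973).
- A log-concave density on $\mathbb R$ has a nondecreasing hazard rate and a nonincreasing mean residual life (Bagnoli and Bergstrom 2005).

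The next lemma applies to all the log-concave posteriors considered below. Part (a) is the familiar fact that a posterior score has mean zero, used for example by Mira et al. (2013). Part (b) is a version of the equipartition identity of statistical mechanics. We include a proof because no smoothness is assumed.

**Lemma 2.1.** *Let $r_1,\dots,r_N$ be nonconstant affine functions on $\mathbb R^m$, and let $U:\mathbb R^m\to(-\infty,\infty]$ be convex. Suppose that $\xi$ has a probability density proportional to $e^{-V}$, where $V=\sum_i\rho(r_i)+U$. Put*
$$B_i=P\{r_i(\xi)>0\},\qquad C_i=\operatorname{Cov}\big(r_i(\xi),\,1\{r_i(\xi)>0\}\big).$$

*(a) Suppose that $U(\xi+tv)=U(\xi)$ and $r_i(\xi+tv)=r_i(\xi)-th_i$ for all $\xi$, $t$ and $i$. Then $\sum_i h_i(B_i-p)=0$.*

*(b) Each $C_i$ is nonnegative, and $\sum_i C_i\le m$.*

*Proof.* The function $\rho$ is Lipschitz, and $\rho'(r_i)=1\{r_i>0\}-p$ almost surely.

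For (a), put $\Delta_t=\sum_i\{\rho(r_i-th_i)-\rho(r_i)\}$. Translation invariance of Lebesgue measure gives $Ee^{-\Delta_t}=1$, so $E\Delta_t\ge0$ by Jensen's inequality. Hence $E\Delta_t$ is minimized at $t=0$. By dominated convergence, its derivative there is $-\sum_ih_i(B_i-p)$, which must vanish.

For (b), $C_i\ge0$ because it is the covariance of two nondecreasing functions of $r_i$. The mean $c=E\xi$ is interior to the domain of $U$, so $U$ has a subgradient $y$ at $c$. For $0<s<1$, put $\xi_s=c+s(\xi-c)$. A change of variables gives
$$s^{-m}\ge E\exp\{V(\xi)-V(\xi_s)\}.$$
By convexity,
$$U(\xi)-U(\xi_s)\ge(1-s)\{U(\xi)-U(c)\}\ge(1-s)\,y^\top(\xi-c),$$
and the last expression has mean zero. Jensen's inequality now gives
$$-m\log s\ \ge\ \sum_iE\big[\rho(r_i)-\rho\{r_i-(1-s)(r_i-Er_i)\}\big].$$
Divide by $1-s$ and let $s\uparrow1$. The result is $m\ge\sum_iE\{\rho'(r_i)(r_i-Er_i)\}=\sum_iC_i$. □

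## 3 Failure probability for VaR

### 3.1 Construction

Let $\tilde\theta$ be a draw from $\Pi_n$, and let $X_{n+1}$ be the next loss. The failure probability is
$$\varphi_n=P(X_{n+1}>\tilde\theta)=E\,\Pi_n(\{\theta:\theta<X_{n+1}\}).$$
If the losses are independent and identically distributed (iid) with survival function $S$, then $\varphi_n=E\int S\,d\Pi_n$. Thus $\varphi_n$ is the true exceedance probability, averaged over the posterior and the sample.

Throughout this section we assume that (1) is proper and that, for some $\lambda\ge0$,
$$\pi(\theta)e^{\lambda\theta}\ \text{ is nondecreasing on }\mathbb R. \tag{2}$$
The flat priors on $\mathbb R$ and $\mathbb R_+$ satisfy (2) with $\lambda=0$. A gamma prior with shape $a\ge1$ and scale $b$, such as the one used by Syring et al. (2018), satisfies it with $\lambda=1/b$. Some tail condition is needed. Under a normal prior, if every loss equals $x$, then $\Pi_n$ converges to a fixed normal law as $x\to\infty$, so $\varphi_n\to1$.

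For a sample $x_1,\dots,x_N$ and $0<\kappa<N$, define the auxiliary distribution
$$Q_\kappa(d\theta)\propto\exp\Big[-\omega\Big\{\sum_{i=1}^N(x_i-\theta)_++\kappa\theta\Big\}\Big]\,d\theta,\qquad\theta\in\mathbb R.$$
This is the flat-prior Gibbs posterior at level $1-\kappa/N$, so Lemma 2.1(a) gives
$$\sum_{i=1}^NQ_\kappa(\theta<x_i)=\kappa. \tag{3}$$

### 3.2 Properties

**Theorem 3.1.** *Let $X_1,\dots,X_{n+1}$ be exchangeable, let $\omega>0$ be fixed, and assume (2). With $\kappa=np+\lambda/\omega$,*
$$\varphi_n\le\frac{\kappa+1}{n+1}.$$
*For the flat prior on $\mathbb R$, we also have $\varphi_n\ge np/(n+1)$.*

*Proof.* Let $\bar Q_\nu$ denote $Q_\nu$ computed from all $n+1$ losses. By (3) and exchangeability,
$$E\,\bar Q_\nu(\theta<X_{n+1})=\nu/(n+1),\qquad 0<\nu<n+1.$$
We may assume that $\kappa<n$, since otherwise the upper bound is trivial. The density of $\Pi_n$ relative to $\bar Q_{\kappa+1}$ is proportional to
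$$\pi(\theta)e^{\lambda\theta}\exp\{\omega\max(X_{n+1},\theta)\},$$
which is nondecreasing in $\theta$. Hence $\Pi_n(\theta<X_{n+1})\le\bar Q_{\kappa+1}(\theta<X_{n+1})$, and taking expectations gives the upper bound.

For the flat prior on $\mathbb R$, the density of $\bar Q_{np}$ relative to $\Pi_n$ is proportional to $\exp\{-\omega(X_{n+1}-\theta)_+\}$. This is also nondecreasing, which gives the lower bound in the same way. □

With a flat prior, the learning rate does not enter the bound at all. A gamma prior costs at most $1/(\omega b)$ additional exceedances. The upper bound is attained in the limit whenever $\kappa$ is an integer less than $n$; see Proposition A.1.

An insurer will usually report a summary of the posterior rather than a draw. Bounds on $\varphi_n$ carry over to such summaries, whether or not $\omega$ depends on the data.

**Corollary 3.2.** *Capital equal to the posterior $\gamma$-quantile has failure probability at most $\varphi_n/\gamma$. If the losses are iid with a nonincreasing density on $\mathbb R_+$, and the prior is supported on $\mathbb R_+$, then capital equal to the posterior mean has failure probability at most $\varphi_n$.*

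*Proof.* If $X_{n+1}$ exceeds the $\gamma$-quantile, then $\Pi_n(\theta<X_{n+1})\ge\gamma$, so the first claim follows from Markov's inequality. In the second case $S$ is convex on $\mathbb R_+$, and Jensen's inequality applies. □

### 3.3 Tuning the scale

Syring et al. (2018) choose $\omega$ from the same losses that form the posterior, using the algorithm of Syring and Martin (2019). The proof above then fails, because $\omega$ is not a symmetric function of all $n+1$ losses. The next result covers that algorithm and every other tuning rule, including one designed to make the failure probability large.

**Theorem 3.3.** *Let $X_1,\dots,X_{n+1}$ be iid, and assume (2). Let $\hat\omega>0$ be any function of $X_1,\dots,X_n$ and of independent auxiliary randomness. Suppose that $np+\lambda/\hat\omega\le\kappa$ almost surely, for a constant $\kappa$; for a flat prior, take $\kappa=np$. Then the posterior with learning rate $\hat\omega$ satisfies*
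$$\varphi_n\le\frac{\kappa+1+\sqrt{2\kappa}}{n+1}.$$

*Proof.* Let $N(\theta)=\#\{i\le n:X_i>\theta\}$ and $\hat\kappa=np+\lambda/\hat\omega$. If $\hat\kappa<n$, then (2) makes $\Pi_n$ stochastically larger than $Q_{\hat\kappa}$, computed from $X_1,\dots,X_n$ at rate $\hat\omega$. By (3), we then have $\int N\,d\Pi_n\le\kappa$. The same inequality is trivial if $\hat\kappa\ge n$.

Represent the losses by iid uniform variables $U_i$, so that $X_i>\theta$ exactly when $U_i<S(\theta)$. Let $U_{(1)},\dots,U_{(n)}$ be their order statistics, and put $U_{(n+1)}=1$. Then $S(\theta)\le U_{(N(\theta)+1)}$. For every $c>0$, it follows that
$$S(\theta)\le cN(\theta)+\max_{0\le j\le n}\{U_{(j+1)}-cj\}.$$
Therefore $\int S\,d\Pi_n\le\Phi(U_{(1)},\dots,U_{(n+1)})$, where
$$\Phi(u)=\inf_{c>0}\Big[c\kappa+\max_{0\le j\le n}(u_{j+1}-cj)\Big].$$
This upper bound does not involve $\hat\omega$.

Let $\Gamma_j$ be the partial sums of iid standard exponential variables. The vector $(\Gamma_j/\Gamma_{n+1})_{j\le n+1}$ has the law of $(U_{(j)})_{j\le n+1}$ and is independent of $\Gamma_{n+1}$. Since $\Phi$ is positively homogeneous,
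$$(n+1)\varphi_n\le E\,\Phi(\Gamma_1,\dots,\Gamma_{n+1}).$$
Taking $c=1+\delta$ gives
$$\Phi(\Gamma_1,\dots,\Gamma_{n+1})\le(1+\delta)\kappa+\Gamma_1+\sup_{j\ge0}\{\Gamma_{j+1}-\Gamma_1-(1+\delta)j\}.$$
Kingman (1962) shows that a random walk started at zero, with iid increments of mean $-\delta<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\delta)$. Hence
$$(n+1)\varphi_n\le\kappa+1+\delta\kappa+1/(2\delta),$$
and the choice $\delta=(2\kappa)^{-1/2}$ completes the proof. □

Proposition A.2 shows that some tuning rules do incur a cost of order $\sqrt{np}/n$. The next section shows that learning $\omega$ through a gamma prior does not.

## 4 Failure probability for conditional VaR

### 4.1 Construction

Suppose now that each loss $X_i$ comes with a vector $Z_i\in\mathbb R^d$ of rating factors, whose first coordinate is one. The capital for a risk with factors $z$ is $z^\top\beta$. We do not assume that the true conditional VaR is linear. We consider two posteriors.

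The first has a fixed learning rate $\omega>0$:
$$\pi_n(\beta)\propto\exp\Big\{-\omega\sum_{i=1}^n\rho(X_i-Z_i^\top\beta)\Big\}\,\pi(\beta). \tag{4}$$
Here $\pi$ is a possibly improper log-concave density that does not depend on the intercept $\beta_1$. Flat, normal and Laplace priors on the slopes are all allowed. With a flat prior, (4) is proper whenever the design matrix has full column rank.

The second learns the rate from the data:
$$\pi_n(\beta,\omega)\propto\omega^{n+a_0-1}\exp\Big[-\omega\Big\{b_0+\sum_{i=1}^n\rho(X_i-Z_i^\top\beta)\Big\}\Big],\qquad\omega>0, \tag{5}$$
where $a_0,b_0\ge0$ and $n+a_0-1\ge d$. This is the Bayesian posterior under an asymmetric Laplace working likelihood, with a flat prior on $\beta$ and a possibly improper gamma prior on the inverse scale (see Kozumi and Kobayashi 2011).

In either case, let $\tilde\beta$ be a posterior draw and put $\varphi_n=P(X_{n+1}>Z_{n+1}^\top\tilde\beta)$.

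### 4.2 Properties

**Theorem 4.1.** *Let $(Z_i,X_i)$, $i\le n+1$, be exchangeable, and suppose that the posterior is almost surely proper. Put $m=d$ for (4) and $m=d+1$ for (5). Then*
$$p-\frac{2pm}{n+1}\ \le\ \varphi_n\ \le\ p+\frac{2qm}{n+1}. \tag{6}$$
*More generally, suppose that the prior is invariant under translations of $\beta$ along $v\in\mathbb R^d$, and that $h(z)=z^\top v$ satisfies $0\le h(Z_1)\le1$ almost surely. Then*
$$-\frac{2pm}{n+1}\le E\Big[h(Z_{n+1})\big(1\{X_{n+1}>Z_{n+1}^\top\tilde\beta\}-p\big)\Big]\le\frac{2qm}{n+1}. \tag{7}$$

The theorem needs no moment, continuity or conditioning assumptions. The proof rests on the following one-dimensional inequality.

**Lemma 4.2.** *Let $f$ be a log-concave probability density on $\mathbb R$, and let $g$ be the density proportional to $fe^{-\rho}$. With $C=\operatorname{Cov}_g(T,1\{T>0\})$,*
$$-2pC\le P_f(T>0)-P_g(T>0)\le2qC.$$

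*Proof.* Replacing $T$ by $-T$ exchanges $p$ and $q$ and preserves $C$, so it is enough to prove the upper bound.

Let $\hat g$ be the density proportional to $g(t)e^{qt_+}$, and hence to $f(t)e^{-pt_-}$. It is log-concave. Passing from $\hat g$ to $f$ increases the relative weight of the negative half-line, so $P_f(T>0)\le P_{\hat g}(T>0)$. After replacing $T$ by $qT$, it suffices to prove the following claim: if $g$ and $\hat g\propto ge^{t_+}$ are log-concave probability densities, then
$$D:=P_{\hat g}(T>0)-P_g(T>0)\le2\operatorname{Cov}_g(T,1\{T>0\}). \tag{8}$$

From here on, all probabilities and expectations are under $g$. Put $A=P(T<0)$ and $B=P(T>0)$. If $AB=0$, both sides of (8) vanish. Otherwise $0$ is interior to the support, and we define
$$\mu_+=E(T\mid T>0),\qquad\mu_-=E(-T\mid T<0),\qquad w=\min(\mu_+,1).$$
The covariance in (8) equals $AB(\mu_++\mu_-)$. We bound $D$ from above and $\mu_-$ from below, both in terms of $w$.

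*Upper bound on $D$.* Let $K=E(e^T\mid T>0)$, which is finite, and let $G(t)=P(T>t\mid T>0)$. Since the mean residual life is nonincreasing, $\int_t^\infty G\le\mu_+G(t)$ for $t\ge0$. Multiply by $e^t$ and integrate over $t\ge0$ to get $K-1-\mu_+\le\mu_+(K-1)$. Thus $u:=1-1/K$ is at most $w$, and
$$D=\frac{BK}{A+BK}-B=AB\,\frac{u}{1-Au}\le AB\,\frac{w}{1-Aw}. \tag{9}$$

*Lower bound on $\mu_-$.* Let $s$ be a supergradient of $\log\hat g$ at $0$, and put $\sigma=\max(-s,0)$. Concavity gives
$$g(-t)\le g(0)e^{\sigma t},\qquad t>0. \tag{10}$$
If $\sigma>0$, then $g(t)e^{(1+\sigma)t}$ is nonincreasing on $(0,\infty)$, so $\mu_+\le1/(1+\sigma)$. In all cases, therefore, $\sigma\le(1-w)/w$. Since the hazard rate is nondecreasing, we also have $\mu_+\le B/g(0)$, and hence $g(0)\le B/w$.

Define $L$ by $\int_0^Lg(0)e^{\sigma t}\,dt=A$. By (10), the law of $-T$ given $T<0$ is stochastically larger than the law with density $g(0)e^{\sigma t}/A$ on $[0,L]$. That density is nondecreasing, so $\mu_-\ge L/2$. The inequality $\log(1+x)\ge x/(1+x)$ gives $L\ge A/\{g(0)+\sigma A\}$, and this holds with equality when $\sigma=0$. Consequently,
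$$2\mu_-\ge\frac{A}{g(0)+\sigma A}\ge\frac{Aw}{B+A(1-w)}=\frac{Aw}{1-Aw}. \tag{11}$$

Finally, (11) and $\mu_+\ge w$ give
$$2(\mu_++\mu_-)\ge\frac{w(2-2Aw+A)}{1-Aw}\ge\frac{w}{1-Aw},$$
because $2-2Aw+A\ge2-A\ge1$. Together with (9), this proves (8). □

*Proof of Theorem 4.1.* Inequality (6) is the case $v=(1,0,\dots,0)^\top$ of (7). We first put both posteriors in the form of Lemma 2.1. For (4), take
$$\xi=\beta,\qquad r_i(\xi)=\omega(X_i-Z_i^\top\beta),\qquad U=-\log\pi.$$
For (5), change variables to $\xi=(\gamma,\omega)$ with $\gamma=\omega\beta$. The Jacobian is $\omega^{-d}$, so we may take
$$r_i(\xi)=\omega X_i-Z_i^\top\gamma,\qquad U(\xi)=b_0\omega-(n+a_0-1-d)\log\omega,$$
with $U=\infty$ for $\omega\le0$. In both cases $\xi\in\mathbb R^m$, the function $U$ is convex, and each $r_i$ is affine and nonconstant. Moreover, $r_i>0$ exactly when $X_i>Z_i^\top\beta$.

Condition on all $n+1$ observations. With the same $U$, define
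$$\bar\Pi(d\xi)\propto\exp\Big\{-\sum_{j=1}^{n+1}\rho(r_j)-U\Big\}\,d\xi,\qquad\Pi_{-i}(d\xi)\propto e^{\rho(r_i)}\,\bar\Pi(d\xi).$$
Then $\Pi_{-i}$ is the posterior based on the $n$ observations other than the $i$th. It is almost surely proper by exchangeability, and $\bar\Pi$ is proper because $\rho\ge0$. Let $B_i$ and $C_i$ be as in Lemma 2.1, computed under $\bar\Pi$, and put $F_i=\Pi_{-i}(r_i>0)$.

Under $\Pi_{-i}$, the variable $r_i$ has a log-concave density $f$. Under $\bar\Pi$, its density is proportional to $fe^{-\rho}$. Lemma 4.2 therefore gives
$$-2pC_i\le F_i-B_i\le2qC_i.$$
Put $h_i=h(Z_i)\in[0,1]$. Lemma 2.1(a), applied in the direction $v/\omega$ for (4) and $(v,0)$ for (5), gives $\sum_ih_i(B_i-p)=0$. Lemma 2.1(b) gives $\sum_ih_iC_i\le m$. Hence, for almost every data set,
$$-2pm\le\sum_{i=1}^{n+1}h_i(F_i-p)\le2qm. \tag{12}$$
By exchangeability, each summand has the expectation that appears in (7). Dividing by $n+1$ completes the proof. □

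With discrete rating factors and a flat prior, the design can be singular with positive probability. The upper bounds in (6) and (7) still hold if capital is set to $+\infty$ whenever the posterior is improper. Indeed, $F_i=0$ whenever $\Pi_{-i}$ is improper, and every $\Pi_{-i}$ is improper if $\bar\Pi$ is, so the upper bound in (12) is unaffected. In particular, suppose that the prior is flat and that the indicator of a rating class $\mathcal G$ is among the covariates. Then
$$P(X_{n+1}>Z_{n+1}^\top\tilde\beta\mid Z_{n+1}\in\mathcal G)\le p+\frac{2qm}{(n+1)P(Z_{n+1}\in\mathcal G)},$$
and the classes may overlap.

One might expect the constant $d$ known for minimizers to hold here as well. The next result, proved in Appendix A, shows that it does not once $d\ge2$.

**Theorem 4.3.** *Fix $d\ge1$. Consider (4) with a flat prior, $\omega=1$ and $p=1/(n+1)$. For all large $n$, there are exchangeable data with nonnegative losses and proper posteriors such that*
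$$\liminf_{n\to\infty}\,(n+1)(\varphi_n-p)\ge2d-1.$$

## 5 Examples

The numbers in this section are evaluations of the bounds above and involve no simulation.

### 5.1 Five hundred claims

The simulations of Syring et al. (2018) use $n=500$, $q=0.995$ and a flat prior. Table 1 gives our bounds for that sample size. Fitting at level 0.997 keeps the failure probability below 0.5% for every fixed learning rate. Fitting at level 0.999 does so however the rate is tuned. For their Pareto losses, which have a decreasing density, Corollary 3.2 gives the same bounds for the posterior mean under the flat prior on $\mathbb R_+$.

| Fitted level $q$ | Any fixed rate | Any tuning rule |
|---|---|---|
| 0.995 | 0.70% | 1.15% |
| 0.997 | 0.50% | 0.85% |
| 0.999 | 0.30% | 0.50% |

Table 1: Upper bounds on $\varphi_n$ from Theorems 3.1 and 3.3, rounded up, for $n=500$ iid losses and a flat prior.

Their analysis of the Norwegian fire claims uses a gamma prior with scale $32.4$ and arrives at $\omega\approx0.038$. For a fixed rate of that size, $\lambda/\omega<0.82$. The prior therefore adds less than one exceedance to the bound in Theorem 3.1.

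### 5.2 A rated portfolio

Take $n=100{,}000$ exchangeable policies, $d=20$ coefficients and $q=0.995$. Use the posterior (5) and assume that it is proper. Theorem 4.1 places the failure probability of a posterior draw between 0.499% and 0.542%. This holds even if the losses have infinite mean and the linear model is wrong.

## 6 Discussion

The coverage of Gibbs posterior credible intervals depends on the learning rate, which is why calibration is needed. The failure probability of a posterior draw is much less sensitive. Under the conditions of Theorem 4.1, every fixed rate gives an error of at most $2d/(n+1)$, and learning the rate through (5) raises this bound only to $2(d+1)/(n+1)$. Without covariates, unrestricted tuning can raise the error to order $\sqrt{p/n}$, but no further under a flat prior and iid losses.

These guarantees average over the sample, as in Gerrard and Tsanakas (2011). They do not imply that credible intervals for VaR are valid, or that the capital is accurate for a particular data set.

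Two questions remain open. First, Theorem 3.3 covers bootstrap calibration, but we do not know whether that particular rule incurs the square-root cost. Second, the best constant in Theorem 4.1 that holds for all levels lies between $2d-1$ and $2d$. Our example has $q\to1$ and is exchangeable rather than iid, so a smaller constant may hold at a fixed level or under independence.

## A Sharpness of the bounds

**Proposition A.1.** *Take a flat prior on $\mathbb R$ or $\mathbb R_+$, or a gamma prior with shape $a\ge1$, scale $b$ and $\lambda=1/b$. If $\kappa=np+\lambda/\omega$ is an integer less than $n$, then the supremum of $\varphi_n$ over iid nonnegative losses is $(\kappa+1)/(n+1)$.*

*Proof.* Let $X_i=c-e^{LV_i}$, where the $V_i$ are iid uniform on $(0,1)$ and $c>e^L$. Then $S(c-e^{Lv})=v$ for $0\le v\le1$. The density of $Q_\kappa$ is constant between $c-e^{LV_{(\kappa+1)}}$ and $c-e^{LV_{(\kappa)}}$. Outside this interval it decays at rate at least $\omega$.

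As $L\to\infty$, the length of the interval diverges almost surely, so $Q_\kappa$ approaches the uniform law on it in total variation. Under that law, $L^{-1}\log(c-\theta)\to V_{(\kappa+1)}$ in probability. Hence
$$E\int S\,dQ_\kappa\to EV_{(\kappa+1)}=\frac{\kappa+1}{n+1}.$$
For the flat prior on $\mathbb R$, we have $\Pi_n=Q_\kappa$. For the other priors, the density of $\Pi_n$ relative to $Q_\kappa$ is proportional to $\theta^{a-1}1\{\theta>0\}$, with $a=1$ in the flat case. For fixed $L$, dominated convergence shows that the total variation distance between the two tends to zero as $c\to\infty$. □

**Proposition A.2.** *Take a flat prior on $\mathbb R$ or $\mathbb R_+$, and let $q\ge3/4$. If $k=np$ exceeds a universal constant, there are iid nonnegative losses and a tuning rule for which $\varphi_n\ge p+\sqrt k/(6n)$.*

*Proof.* First take the flat prior on $\mathbb R$. Let each loss equal $c+1$ with probability $2p$, and $c$ otherwise. Let $M$ be the number of sampled losses equal to $c+1$. Put
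$$\alpha_0=\Pi_n(\theta<c),\qquad\alpha_1=\Pi_n(c<\theta<c+1).$$
The failure probability given the sample is $\alpha_0+2p\alpha_1$, and (3) gives $n\alpha_0+M\alpha_1=k$.

As $\omega\to0$, we have $\alpha_1\le\omega ke^{\omega n}\to0$, so this conditional probability tends to $p$. If $M>k$, then $\alpha_0\le\{k/(n-k)\}e^{-\omega(M-k)}\to0$ as $\omega\to\infty$, so it tends to $2pk/M$.

Use a very large rate when $k<M<2k$, and a very small rate otherwise. Then $\varphi_n$ can be made arbitrarily close to
$$p+p\,E\Big[\frac{2k-M}{M};\,k<M<2k\Big]\ \ge\ p+\frac1{2n}E\big[(2k-M)_+;\,M>k\big].$$
The variable $M$ is binomial, with mean $2k$ and variance between $k$ and $2k$. The event $M\le k$ contributes at most $\operatorname{Var}(M)/k\le2$ to $E(2k-M)_+$. By the central limit theorem and uniform integrability, the last expectation in the display is therefore at least $\{1+o(1)\}\sqrt{k/(2\pi)}$ as $k\to\infty$, uniformly in $p\le1/4$. Since $1/(2\sqrt{2\pi})>1/6$, the claim follows.

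For the flat prior on $\mathbb R_+$, fix the two rates and then take $c$ large. □

*Proof of Theorem 4.3.* Put $N=n+1$ and $a=\sqrt N$, and let $e_1,\dots,e_d$ be the coordinate vectors. Take a uniformly random ordering of the following $N$ observations $(Z,X)$:

- two *central* observations $(e_1,0)$;
- the $2(d-1)$ *lateral* observations $(e_1\pm e_j,-a)$, for $j=2,\dots,d$;
- $N-2d$ copies of $(e_1,-a)$.

Adding $a$ to all losses makes them nonnegative and does not change $\varphi_n$. Every leave-one-out design has full rank, so the posteriors are proper. In the notation of the proof of Theorem 4.1, $N\varphi_n=\sum_iF_i$. Since $Np=1$, it suffices to show that $F_i\to1$ for each of the $2d$ central and lateral observations.

Because $p\sum_iZ_i=e_1$, the total check loss equals $\sum_i(X_i-Z_i^\top\beta)_++\beta_1$ up to a constant. Deleting observation $i$ removes its positive-part term and subtracts $Z_i^\top\beta/N$. Write $u=a+\beta_1$. Integrating out a slope whose two lateral observations are both present gives the factor
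$$I(u)=\int\exp\{-(-u-x)_+-(x-u)_+\}\,dx.$$
This equals $2u+2$ for $u\ge0$, and it is at most $2$ for $u<0$.

If a central observation is deleted, then $\beta_1$ has density proportional to
$$\exp\{-(\beta_1)_++\beta_1/N-(N-2d)u_-\}\,I(u)^{d-1}.$$
The integral of this expression over $(0,\infty)$ is $O(a^{d-1})$. Its integral over $(-a,0)$ is at least a constant multiple of $a^d$. Hence $F_i=\Pi_{-i}(\beta_1<0)\to1$.

Now delete the lateral observation $(e_1+e_2,-a)$; the others are symmetric. Given $\beta_1$, the density of $\beta_2$ is proportional to $\exp\{\beta_2/N-(\beta_2-u)_+\}$, whose integral is $e^{u/N}N^2/(N-1)$. Failure occurs when $\beta_2<-u$. For $u\ge0$, this has conditional probability $(1-1/N)e^{-2u/N}$. The marginal density of $\beta_1$ is proportional to
$$\exp\{-|\beta_1|+2\beta_1/N-(N-2d)u_-\}\,\{I(u)/I(a)\}^{d-2}.$$
The ratio $I(u)/I(a)$ is at most $1+|\beta_1|$ and tends to one pointwise. By dominated convergence, the law of $\beta_1$ tends to the standard Laplace law. Thus $u>0$ with probability tending to one, and $u/N\to0$ in probability. It follows that $F_i\to1$. □
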